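\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Optimal Revenue Guarantees from Approximate Bid Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu\~noz Medina and Vassilvitskii showed that a bid predictor with squared loss $\eta^2$, together with $m$ samples, yields reserve prices whose revenue is within $(12B\eta^2)^{1/3}+O(m^{-1/6})$ of the mean bid $B$. We replace the first term by the exact worst case, which is at most $(3B\eta^2)^{1/3}$, and determine the cost of learning. With no knowledge of $B$ or $\eta$, randomized prices come within $(3B\eta^2)^{1/3}+O(1/m)$ of the mean bid, and deterministic prices lose a further $O(\eta^{1/3}/\sqrt m)$. Matching lower bounds show that both rates are optimal relative to the exact worst case. If the predictor must itself be learned from a class of pseudo-dimension $d$, the term $1/m$ becomes $d\log m/m$.
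\end{abstract}

\section{Introduction}

An ad exchange seldom sells the same impression twice, so it has to set reserve prices from features. Revenue is an awkward training objective for this purpose: a price just below the bid collects almost everything, and a price just above it collects nothing. Predicting the bid under the squared loss, on the other hand, is routine. It is therefore useful to know how much revenue a good prediction guarantees, and how much data is needed to turn the prediction into a price.

Mu\~noz Medina and Vassilvitskii~\cite{MV} gave the first answer. Given a predictor with squared loss $\eta^2$, they group $m$ samples into $k$ clusters and choose one price per cluster. Their main theorem, in its population form \cite[Theorem 2 and Corollary 1]{MV}, states that with probability $1-\delta$ the revenue falls short of the mean bid $B$ by at most
\begin{equation}\label{eq:old}
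(12B\eta^2)^{1/3}+O\Big(k^{-2/3}+\Big(\frac{\log(1/\delta)}{m}\Big)^{1/6}+\sqrt{\frac{k\log m}{m}}\Big).
\end{equation}

In this work we find the optimal form of this bound. We discount the prediction by a random amount, chosen so that the lost revenue is bounded by a quadratic function of the bid. Only two parameters then have to be learned, and errors in them have a second order effect.

\subsection{Related Work}

Optimal reserves for a known distribution go back to Myerson~\cite{Myerson}, and their sample complexity without features is studied in \cite{HMR}. With features, Mohri and Mu\~noz Medina~\cite{MM} optimize revenue directly over a class of price functions. Liu, Paes Leme and Schneider~\cite{LPS} show that this is NP-hard for linear prices and give an approximation scheme. These works compete with the best price function in a class. As in \cite{MV}, our guarantees instead compare revenue with the mean bid.

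A second line of work considers a seller who knows only the mean and variance of a single bid distribution \cite{AM,KM,Carrasco,GPT}. Kos and Messner~\cite{KM} and Carrasco et al.~\cite{Carrasco} found the optimal random price, whose expected payment is quadratic in the bid on its support. Our price distribution is an extension of theirs to a varying prediction. The function $\Psi$ below is also known for a single distribution, from these papers and from \cite[Theorem 4]{MV}. Elmachtoub, Gupta and Hamilton~\cite{EGH} bound the value of personalized and feature-based pricing through summary statistics of a known distribution.

The closest result on rates is due to Kleer, van Leeuwaarden and Noordenbos~\cite{KLN}. For $\lambda$-regular bids without features, they show that the worst-case ratio of expected revenue to mean bid converges at rate $1/m$. We allow features, make no shape assumption, and adapt to the unknown quality of the predictor with high probability. We know of no earlier improvement of \eqref{eq:old} in its own setting.

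\medskip\noindent\textbf{Our results.}
Let $L=\log(1/\delta)/m$. We improve \eqref{eq:old} to $(3B\eta^2)^{1/3}+O(L)$ for randomized prices. For a deterministic function with $k$ prices we improve it to
\[
s+O(\sqrt{sL}+L),\qquad s=(3B\eta^2)^{1/3}+1/k .
\]
Theorem~\ref{thm:main} gives the stronger statement with the exact leading term, and Theorem~\ref{thm:lower} shows that every term is needed. For constant $\delta$, a loss of order $\eta^{2/3}$ now takes order $\eta^{-2/3}$ samples, whereas \eqref{eq:old} asks for order $\eta^{-4}$. Theorem~\ref{thm:class} removes the assumption that a predictor is given.

\section{Setup}

An instance consists of a distribution $D$ of pairs $(x,b)\in\cX\times[0,1]$ and a predictor $h\colon\cX\to[0,1]$. Write $B=\E[b]$ and $\eta^2=\E[(h(x)-b)^2]$. The seller sees $h$ and an i.i.d.\ sample $\cS$ of size $m$, but is not told $B$ or $\eta$.

A price $p\ge0$ earns $\Rev(p,b)=p\ind_{b\ge p}$. The \emph{separation} of a reserve function $r$ is $S(r)=B-\E[\Rev(r(x),b)]$. A \emph{lottery} is a family $\pi=(r_u)_{u\in[0,1]}$, used with a uniformly random $u$ in each auction, so that $S(\pi)=\int_0^1S(r_u)\,du$. Prices above $1$ can be capped at no loss. We write $G(h,k)$ for the functions of $h(x)$ that are constant on each of at most $k$ intervals partitioning $[0,1]$. This is the form of the output of the algorithm of \cite{MV}.

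We also use the \emph{trimmed} squared loss, which ignores a fraction $\eps$ of the distribution:
\[
\eta_\eps^2(h)=\inf\big\{\E[\omega(x,b)(h(x)-b)^2]\ :\ 0\le\omega\le1,\ \E[\omega]\ge1-\eps\big\}.
\]
Thus $\eta_0=\eta$. Throughout, $0<\delta\le1/16$ and $L=\log(1/\delta)/m$. All implied constants are absolute, and function classes are assumed to satisfy the usual measurability conditions.

\subsection{Generalization Error}

We need deviation bounds that improve when the mean is small. Let $\wh\mu$ be the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu$. Relative entropy dominates squared Hellinger distance, so Hoeffding's relative entropy bound \cite[Theorem 1]{Hoeffding} gives, for $\ell>0$,
\begin{equation}\label{eq:root}
P\big(\sqrt{\wh\mu}\ge\sqrt\mu+\sqrt\ell\big)\le e^{-n\ell},\qquad
P\big(\sqrt{\wh\mu}\le\sqrt\mu-\sqrt\ell\big)\le e^{-n\ell}.
\end{equation}
Outside these two events $|\wh\mu-\mu|\le2\sqrt{\ell\mu}+\ell$, and hence
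\begin{equation}\label{eq:square}
(\wh\mu-\mu)^2\le5\ell(\mu+\ell).
\end{equation}
For ordered families there is a uniform bound with no complexity term. It follows from standard martingale arguments, which we give in Appendix~\ref{app:additional}. Here and below $\wh\E$ and $\wh P$ denote sample averages.

\begin{lemma}\label{lem:chain}
Let $\cF$ be a finite set of $[0,1]$-valued functions that is totally ordered pointwise, and let $\ell=\log(1/\delta)/n\le\sigma\le1/2$. With probability at least $1-\delta$ over $n$ samples, every $\phi\in\cF$ satisfies
$|\wh\E\phi-\E\phi|\le O(\sqrt{\ell/\sigma})\,(\sigma+\E\phi)$.
\end{lemma}

\section{Warmup}

When $\eta$ is known, a random discount already produces the constant $3$.

\begin{lemma}\label{lem:warm}
Let $s=(3\eta^2)^{1/3}>0$ and let $Y$ have density $2y/s^2$ on $[0,s]$. The price $r=\max(h(x)-Y,0)$ has separation at most $(3\eta^2)^{1/3}+\eta$.
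\end{lemma}
\begin{proof}
We have $b-\Rev(r,b)=b-r+r\ind_{r>b}\le(b-h(x))+Y+\ind_{Y<h(x)-b}$. The expectations of the three terms are at most $\eta$, $2s/3$ and $\eta^2/s^2=s/3$.
\end{proof}

The bound $2s/3+\eta^2/s^2$ is flat at its minimum, which suggests that a rough estimate of $\eta$ should suffice. The obstacle is that $\eta^2$ may be dominated by large errors too rare to appear in the sample. Such errors cost at most $1$ each in revenue, however large they are in comparison with $s$. We will therefore truncate them, and use what is saved by truncation to pay for the error of estimation.

\section{Results Overview}

We first describe the exact worst case. For $0<R<M$, let $F_{R,M}$ be the distribution on $[R,M]$ with $P(b\ge p)=R/p$ for $R\le p\le M$. Every price in $[R,M]$ earns $R$, and no price earns more. With $t=\log(M/R)$, its mean and variance are
\begin{equation}\label{eq:param}
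B=R(1+t),\qquad V=R^2g(t),\qquad\text{where } g(t)=2e^t-2-2t-t^2 .
\end{equation}
Every pair $B,V>0$ arises from exactly one pair $R,t>0$ (Lemma~\ref{lem:shape}). Define
\[
\Psi(B,V)=B-R=Rt,
\]
and set $\Psi=0$ if $BV=0$. Since $g(t)\ge t^3/3$,
\begin{equation}\label{eq:cube}
\Psi(B,V)\le(3RV)^{1/3}\le(3BV)^{1/3},
\end{equation}
and the three quantities are asymptotically equal as $V/B^2\to0$.

For a very poor predictor, the constraint $b\le1$ also matters. Let $R_B\in[0,1]$ solve $R_B(1+\log(1/R_B))=B$, with $R_0=0$, and define
\[
\Psi^*(B,V)=\min\{\Psi(B,V),\,B-R_B\}.
\]
For $0<B<1$, let $v_B$ be the variance of $F_{R_B,1}$. Then $\Psi^*(B,V)=\Psi(B,\min(V,v_B))$. For example, if $B=1/2$ then $\Psi^*(B,\eta^2)=\Psi(B,\eta^2)$ for all $\eta\le0.29$.

\subsection{Algorithm Description}

Given $B,V>0$, solve \eqref{eq:param} for $R$ and $t$ and set
\begin{equation}\label{eq:cw}
c=Ra(t),\quad w=Rf(t),\qquad\text{where } a(t)=e^t-1-t,\quad f(t)=te^t-e^t+1 .
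\end{equation}
The lottery $\pi_{B,V}$ is defined as follows. Put $M=h(x)+c$, and let $r_u(x)$ be the unique $p\in(0,M]$ with
\begin{equation}\label{eq:price}
M\log(M/p)-M+p=uw .
\end{equation}
The left side increases in $M$ and decreases in $p$. So $r_u(x)$ increases in $h(x)$ and decreases in $u$.

The algorithm takes $h$, $\cS$, $\delta$, $k$ and a trimming level $\eps\ge0$. The basic case is $\eps=0$. Let
\[
n=\lfloor m/3\rfloor,\qquad \ell=\log(12/\delta)/n,\qquad \kappa=400\ell,\qquad N=\lceil n(3\eps+2\kappa)\rceil .
\]
If $n=0$ or $N>n$, the bounds below hold for any output, so we assume otherwise.

\medskip\noindent\textbf{Algorithm 1 (Reserves from Truncated Errors).}
\begin{enumerate}
\item Take disjoint blocks $\cS_1,\cS_2,\cS_3$ of $n$ samples, and write $Z_i=(h(x_i)-b_i)^2$. Let $\tau$ be the $N$-th largest $Z_i$ in $\cS_1$.
\item On $\cS_2$ compute $\wt B=\kappa+\frac1n\sum b_i$ and $\wt V=\frac1n\sum\min(Z_i,\tau)-\eps\tau$.
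\item Let $\wh\pi=(r_u)$ be $\pi_{\wt B,\wt V}$. If $\wt V\le0$, take $r_u=h$ for all $u$ instead.
\item Round $r_{1/m},r_{2/m},\dots,r_1$ down to the grid $\{0,\frac1k,\dots,\frac{k-1}k\}$. Among these functions and the $k$ constant grid prices, let $\wh r_k$ have the largest revenue on $\cS_3$.
\end{enumerate}
Computing $\wh\pi$ takes $O(m)$ operations and the solution of one monotone scalar equation. Computing $\wh r_k$ takes $O(m(m+k))$ price evaluations.

\begin{theorem}\label{thm:main}
For every instance, $\wh r_k\in G(h,k)$, and with probability at least $1-\delta$ both of the following hold:
\begin{align}
S(\wh\pi)&\le\Psi(B,\eta_\eps^2)+4\eps+O(L),\label{eq:mainA}\\
S(\wh r_k)&\le s+O(\sqrt{sL}+L),\qquad\text{where } s=\Psi^*(B,\eta_\eps^2)+4\eps+1/k.\label{eq:mainB}
\end{align}
\end{theorem}

Taking $\eps=0$ and using \eqref{eq:cube} gives the bounds stated in the introduction. There is no statistical penalty for large $k$, so one may take $k=m$. The same guarantees hold when only a class of predictors is given.

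\begin{theorem}\label{thm:class}
Let $H$ be a class of functions $\cX\to[0,1]$ of pseudo-dimension $d\ge1$. Put $\eta_H^2=\inf_{h\in H}\E[(h(x)-b)^2]$ and $L_H=(d\log m+\log(1/\delta))/m$. There is an algorithm that outputs a lottery $\wh\pi$ and a function $\wh r_k$ with at most $k$ prices such that, with probability at least $1-\delta$,
\[
S(\wh\pi)\le\Psi(B,\eta_H^2)+O(L_H),\qquad S(\wh r_k)\le s+O(\sqrt{sL_H}+L_H),
\]
where $s=\Psi^*(B,\eta_H^2)+1/k$.
\end{theorem}

The matching lower bounds are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] For all $B\in(0,1)$ and $V>0$ there is an instance with mean bid $B$ and $\eta^2\le V$ on which every lottery has $S\ge\Psi^*(B,V)$.
\item[(b)] There is an instance with $\eta=0$ on which every $r\in G(h,k)$ has $S(r)\ge1/(2k+2)$.
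\item[(c)] Let $L\le t\le c_0$. For every algorithm there is an instance with $\Psi(B,\eta^2)=\Psi^*(B,\eta^2)=\Theta(t)$ on which, with probability greater than $\delta$, its output has $S\ge\Psi(B,\eta^2)+c_0L$. If the output is always a single reserve function, $c_0L$ can be replaced by $c_0\sqrt{tL}$.
\item[(d)] Let $L\le c_0$. For every algorithm there is an instance on which, with probability greater than $\delta$, its output has $S\ge\Psi^*(B,\eta^2)+c_0\sqrt L$.
\item[(e)] For $1\le d\le m$ there is a class of pseudo-dimension $d$ such that every algorithm has expected separation at least $d/(16m)$ on some distribution with $\eta_H=0$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) show that, for $\eps=0$, the leading term of \eqref{eq:mainB} is exact and the other terms of Theorem~\ref{thm:main} are optimal up to constants. Part (d) shows that $\Psi$ cannot be replaced by $\Psi^*$ in \eqref{eq:mainA}. Part (e) shows that the term $d\log m/m$ is optimal up to the logarithm.

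\section{Bounding Separation}

The analysis rests on three facts. The function $\Psi$ is concave, each of its tangent planes bounds the separation of a lottery, and the tangent planes stay close to $\Psi$.

\begin{lemma}\label{lem:shape}
The function $\Psi$ is well defined and smooth on $(0,\infty)^2$, with partial derivatives
\[
\gamma:=\partial_B\Psi=1-c/w\in(0,1),\qquad\lambda:=\partial_V\Psi=1/(2w)>0 .
\]
It is concave in $(B,\sqrt V)$ and in $(B,V)$. Moreover $\Psi(B,V)=\gamma B+2\lambda V$, and for all $B',V'\ge0$,
\begin{equation}\label{eq:tangent}
\Psi(B',V')\le\gamma B'+\lambda V+\lambda V'.
\end{equation}
\end{lemma}
\begin{proof}
We have $g'=2a$, $(1+t)a-g=f$, and
\begin{equation}\label{eq:series}
a=\sum_{j\ge2}\frac{t^j}{j!},\qquad f=\sum_{j\ge2}(j-1)\frac{t^j}{j!},\qquad g=2\sum_{j\ge3}\frac{t^j}{j!}.
\end{equation}
The ratio $V/B^2=g/(1+t)^2$ has logarithmic derivative $2f/((1+t)g)>0$ and runs from $0$ to $\infty$. It therefore determines $t$, and then $R$, smoothly. Differentiating \eqref{eq:param} gives $2Ra\,dB-dV=2Rf\,dR$. This yields the two derivatives, and $0<a<f$ gives $\gamma\in(0,1)$.

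For $0\le y<B$, the inequality $y\le\Psi(B,V)$ is equivalent to
\[
\Big(\sum_{j\ge3}\frac2{j!}\Big[\frac{y^{j/2}}{(B-y)^{j/2-1}}\Big]^2\Big)^{1/2}\le\sqrt V .
\]
Each bracket is a perspective of the convex function $y^{j/2}$, so it is nonnegative and convex in $(B,y)$. The left side is therefore convex, and $\Psi$ is concave in $(B,\sqrt V)$. As $\Psi$ increases in $V$, it is also concave in $(B,V)$.

Differentiating $\Psi(zB,z^2V)=z\Psi(B,V)$ at $z=1$ gives $\Psi=\gamma B+2\lambda V$. So the right side of \eqref{eq:tangent} is the tangent plane at $(B,V)$.
\end{proof}

\begin{proposition}\label{prop:pointwise}
Let $B,V>0$ be arbitrary, let $\gamma,\lambda$ be the derivatives of $\Psi$ at $(B,V)$, and let $(r_u)=\pi_{B,V}$. For all $x$ and all $b\ge0$,
\[
b-\int_0^1\Rev(r_u(x),b)\,du\ \le\ \gamma b+\lambda V+\lambda(h(x)-b)^2 .
\]
\end{proposition}
\begin{proof}
Fix $x$, and let $M=h(x)+c$ and $p_1=r_1(x)$. By \eqref{eq:price}, the price has density $2\lambda(M-p)/p$ on $[p_1,M]$. For $b\in[p_1,M]$ its expected revenue is thus
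\[
T(b)=\lambda\big[(M-p_1)^2-(M-b)^2\big].
\]
For $b<p_1$ the revenue is $0\ge T(b)$, and for $b>M$ it is $T(M)\ge T(b)$. It remains to show that $T\ge Q$, where
\begin{equation}\label{eq:Q}
Q(b)=(1-\gamma)b-\lambda V-\lambda(h(x)-b)^2 .
\end{equation}
Since $1-\gamma=2\lambda c$, we have $Q'(b)=2\lambda(M-b)=T'(b)$. So $T-Q$ is constant. To find its sign, draw $b$ from $F_{p_1,M}$, and let $B',V'$ be its mean and variance. Every price in the lottery earns $p_1$, so $\E[T(b)]=p_1=B'-\Psi(B',V')$. On the other hand $\E[(h(x)-b)^2]\ge V'$, so \eqref{eq:tangent} gives $\E[Q(b)]\le B'-\Psi(B',V')$.
\end{proof}

Taking expectations shows that $S(\pi_{B,\eta^2})\le\Psi(B,\eta^2)$ when the true parameters are used. The next lemma bounds the cost of using estimates. Its constant does not depend on the scale of $B$ or $V$. The proof is a computation, given in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
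Let $\gamma,\lambda$ be the derivatives of $\Psi$ at $(B,V)$. If $|B'-B|\le B/5$ and $|V'-V|\le V/5$, then
\[
\gamma B'+\lambda V+\lambda V'\le\Psi(B',V')+25\frac{(B'-B)^2}{B}+25\lambda\frac{(V'-V)^2}{V}.
\]
\end{lemma}

\section{Pricing Algorithm}

We now prove Theorem~\ref{thm:main}. Write $Z=(h(x)-b)^2$. We first show that \eqref{eq:mainA} holds with probability at least $1-\delta/2$.

\paragraph{The threshold.}
Represent the errors in $\cS_1$ as $Z_i=\zeta(U_i)$, where $\zeta$ is nonincreasing and the $U_i$ are independent and uniform on $[0,1]$. Let $q$ be the $N$-th smallest $U_i$. Then $\tau=\zeta(q)$, so for a fresh example
\begin{equation}\label{eq:quantile}
P(Z>\tau)\le q\le P(Z\ge\tau).
\end{equation}
Apply \eqref{eq:root} to the frequency of $U_i\le p$ at the two points $p=(\sqrt{N/n}\pm\sqrt\ell)^2$; the upper point is not needed if it exceeds $1$. This gives $|\sqrt q-\sqrt{N/n}|\le\sqrt\ell$ with probability at least $1-\delta/6$. As $N/n\ge800\ell$, we get $0.9N/n\le q\le1.1N/n$, and so
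\begin{equation}\label{eq:q}
2\eps+\kappa\le q\le4\eps+3\kappa .
\end{equation}
Fix such an $\cS_1$. If $\tau=0$, the algorithm posts $h(x)$ and $S(\wh\pi)\le P(Z>0)\le q$, which proves \eqref{eq:mainA}. Assume now that $\tau>0$.

\paragraph{The estimates.}
Let $\mu=\E[\min(Z,\tau)]/\tau$, so that $\mu\ge q$ by \eqref{eq:quantile}. The expectations of $\wt B$ and $\wt V$ are
\[
B'=B+\kappa,\qquad V'=\tau(\mu-\eps).
\]
For every weight $\omega\in[0,1]$ we have $\min(Z,\tau)\le\omega Z+(1-\omega)\tau$. Hence $V'\le\eta_\eps^2$.

Let $(\nu,\wt\nu)$ be either $(B',\wt B)$ or $(V'/\tau,\wt V/\tau)$. By \eqref{eq:q}, $\nu\ge\kappa$ in both cases. Also $B+\ell\le2B'$ and $\mu+\ell\le2(\mu-\eps)$. So by \eqref{eq:square}, with probability at least $1-\delta/3$, both pairs satisfy $(\wt\nu-\nu)^2\le10\ell\nu\le\nu^2/40$. It follows that $\wt\nu\ge5\nu/6>0$, that $|\wt\nu-\nu|\le\wt\nu/5$, and that
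\[
25(\wt\nu-\nu)^2/\wt\nu\le300\ell\le\kappa .
\]
Let $\gamma,\lambda$ be the derivatives of $\Psi$ at $(\wt B,\wt V)$. Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:cost}
\gamma B'+\lambda\wt V+\lambda V'\le\Psi(B',V')+\kappa+\lambda\tau\kappa .
\end{equation}

\paragraph{The saving from truncation.}
The term $\lambda\tau\kappa$ may be much larger than $L$, but it cancels. By \eqref{eq:quantile} there is a weight $\omega$ with $\E[\omega]=1-q$ that equals $1$ on $\{Z<\tau\}$ and $0$ on $\{Z>\tau\}$. For this weight $\min(Z,\tau)=\omega Z+(1-\omega)\tau$, so by \eqref{eq:q}
\[
\E[\omega Z]=\tau(\mu-q)\le V'-\tau\kappa .
\]
The revenue lost at $(x,b)$ is at most $\gamma b+\lambda\wt V+\lambda Z$ by Proposition~\ref{prop:pointwise}, and it is also at most $1$. Average these two bounds with weights $\omega$ and $1-\omega$, and then use \eqref{eq:cost}:
\begin{align*}
S(\wh\pi)&\le\gamma B'+\lambda\wt V+\lambda V'-\lambda\tau\kappa+q\\
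&\le\Psi(B',V')+\kappa+q\\
&\le\Psi(B,\eta_\eps^2)+4\eps+5\kappa .
\end{align*}
The last line uses $\partial_B\Psi\le1$, $V'\le\eta_\eps^2$ and \eqref{eq:q}. Since $\kappa=O(L)$, this proves \eqref{eq:mainA}.

\paragraph{A deterministic price.}
Every candidate in Step 4 is a nondecreasing function of $h(x)$ with at most $k$ values, so it lies in $G(h,k)$. Consider the decomposition
\begin{equation}\label{eq:split}
b-\Rev(p,b)=b\ind_{p>b}+\max(b-p,0).
\end{equation}
Both terms are monotone in $p$ and lie in $[0,1]$. Since $r_u(x)$ is monotone in $u$, the average of the $S(r_{j/m})$ is at most $S(\wh\pi)+2/m$. Rounding down loses at most $1/k$ per sale and loses no sale.

Next let $R$ be the best revenue of a constant price. Then $B=\int_0^1P(b\ge p)\,dp\le\int_0^1\min(1,R/p)\,dp$. The right side is increasing in $R$ and equals $B$ at $R_B$, so $R\ge R_B$. Hence some constant candidate has separation at most $B-R_B+1/k$.

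On the event \eqref{eq:mainA}, some candidate therefore has separation at most $s'=s+KL$, where $K$ is a large absolute constant. If $s'>1$ we are done. Otherwise note that the candidates form two ordered families, which are independent of $\cS_3$. Through \eqref{eq:split} they give four ordered families of loss terms. Apply Lemma~\ref{lem:chain} to each, with $\sigma=s'/2$ and failure probability $\delta/8$. With probability at least $1-\delta/2$, the empirical separation on $\cS_3$ of every candidate satisfies
\[
|\wh S(r)-S(r)|\le\theta\,(s'+S(r)),\qquad\theta=O(\sqrt{L/s'}).
\]
For $K$ large enough, $\theta\le1/2$. Since $\wh r_k$ minimizes $\wh S$, we obtain $(1-\theta)S(\wh r_k)\le(1+3\theta)s'$. Thus $S(\wh r_k)\le s'+8\theta s'=s+O(\sqrt{sL}+L)$, which is \eqref{eq:mainB}. \qed

\section{Learning the Predictor}

Standard regression finds a predictor with squared loss $\eta_H^2+O(L_H)$. Substituting this into \eqref{eq:cube} costs order $L_H^{1/3}$ when $\eta_H$ is small. We avoid the cube root by moving the statistical error from the loss into the trimming level.

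\begin{proposition}\label{prop:trim}
There is an algorithm that outputs $\wh h\colon\cX\to[0,1]$ such that, with probability at least $1-\delta$, we have $\eta_\eps^2(\wh h)\le\eta_H^2+m^{-4}$. Here $\eps=O(L_H)$ depends only on $d$, $m$ and $\delta$.
\end{proposition}

We use two standard facts, derived from published results in Appendix~\ref{app:complexity}.

\begin{lemma}\label{lem:standard}
Let $m\ge64$ and $n=\lfloor m/4\rfloor$. There is $\xi=O(L_H)$ such that each of the following holds with probability at least $1-\delta/4$ over $n$ samples.
\begin{enumerate}
\item[(i)] For a given class of pseudo-dimension at most $d$ and a given set of at most $m$ radii $\rho$, all events $A=\{|h(x)-b|>\rho\}$ with $h$ in the class satisfy $P(A)\le2\wh P(A)+\xi$ and $\wh P(A)\le2P(A)+\xi$.
\item[(ii)] For a given class $\cF$ of $[-1,1]$-valued functions of pseudo-dimension at most $d$ and a response $y\in[-1,1]$, a suitable estimator $\wh\phi$ satisfies $\E[(\wh\phi-y)^2]\le\inf_{\phi\in\cF}\E[(\phi-y)^2]+\xi$.
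\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:trim}]
We may assume $m\ge64$. Split the sample into four blocks. We use Lemma~\ref{lem:standard} at most once on each block, conditionally on the earlier ones.

For a function $\bar h$ and a radius $\rho$, let $[z]$ denote $z$ clipped to $[\bar h(x)-\rho,\bar h(x)+\rho]$. The class $\{([h]-\bar h)/\rho:h\in H\}$ has pseudo-dimension at most $d$. Applying (ii) to it, with response $([b]-\bar h)/\rho$, gives a function $h'=\bar h+\rho\wh\phi$ with
\begin{equation}\label{eq:refine}
\E\big[(h'-b)^2\ind_{|\bar h-b|\le\rho}\big]\le\E\big[(h'-[b])^2\big]\le\inf_{h\in H}\E\big[\min(|h-b|,2\rho)^2\big]+\rho^2\xi .
\end{equation}
We call $h'$ the refinement of $\bar h$ at radius $\rho$.

The first step follows the idea of least median of squares regression \cite{Rousseeuw}, with an extreme quantile in place of the median. Let $J=\lceil2\log_2m\rceil$. On the first block, find the smallest $\rho\in\{1,\frac12,\dots,2^{-J}\}$ for which some $h_0\in H$ has $\wh P(|h_0-b|>\rho)\le3\xi$. The value $\rho=1$ always qualifies. By (i), $P(|h_0-b|>\rho)\le7\xi$. If $\rho=2^{-J}$, return $h_0$; it has $\eta_{7\xi}^2(h_0)\le m^{-4}$. Otherwise the minimality of $\rho$ and (i) give
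\begin{equation}\label{eq:tail}
P(|h-b|>\rho/2)\ge\xi\qquad\text{for all }h\in H .
\end{equation}
On the second block, refine $h_0$ at radius $\rho$ to get $h_1$. On the third block, measure the frequency of $A=\{|h_1-b|>\rho/8\}$.

If $\wh P(A)\ge143\xi$, return $h_1$. Here $P(A)\ge71\xi$, so $A\cap\{|h_0-b|\le\rho\}$ has probability at least $64\xi$. Discard the event $\{|h_0-b|>\rho\}$, and also mass $64\xi$ from this intersection. By \eqref{eq:refine},
\[
\eta^2_{71\xi}(h_1)\le\eta_H^2+\rho^2\xi-64\xi(\rho/8)^2=\eta_H^2 .
\]

If $\wh P(A)<143\xi$, then $P(A)\le287\xi$. On the fourth block, refine $h_1$ at radius $\rho/8$ and return the result $h_2$. By \eqref{eq:tail}, capping $|h-b|$ at $\rho/4$ lowers the squared loss of every $h\in H$ by at least $3\rho^2\xi/16$. Discarding $A$ and using \eqref{eq:refine},
\[
\eta^2_{287\xi}(h_2)\le\eta_H^2-3\rho^2\xi/16+\rho^2\xi/64\le\eta_H^2 .
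\]
In all cases $\eps=287\xi$ suffices. Clipping the output to $[0,1]$ does not increase any error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Apply Proposition~\ref{prop:trim} to half of the sample. Run Algorithm 1 on the other half, with the resulting $\wh h$ and $\eps$. Allow each a failure probability of $\delta/2$. By concavity and \eqref{eq:cube}, $\Psi(B,V+v)\le\Psi(B,V)+(3v)^{1/3}$, and hence the same holds for $\Psi^*$. So the additional squared loss $v=O(m^{-4})$ costs $O(1/m)$, and Theorem~\ref{thm:main} gives both bounds.
\end{proof}

\subsection{Partition of $\cX$}

The main theorem of \cite{MV} also has a data dependent form, in terms of the standard deviations of the bids within clusters. Its generalization term is of order $\sqrt{k\log m/m}$. With lotteries, the population version of that bound holds with the square of this term.

\begin{corollary}
Let $C_1,\dots,C_k$ be a partition of $\cX$ chosen independently of $\cS$. Let $p_j$ be the probability of $C_j$ and $\sigma_j^2$ the variance of the bid given $C_j$. One can learn a lottery such that, with probability at least $1-\delta$,
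\[
S(\wh\pi)\le(3B)^{1/3}\Big(\sum_jp_j\sigma_j\Big)^{2/3}+O\Big(\frac{k\log(m/\delta)}m\Big).
\]
\end{corollary}
\begin{proof}
We may assume $k\le m$. In each cell apply Theorem~\ref{thm:class} to the class of constants, with failure probability $\delta/(2k)$. A cell with $p_j\le8\log(2k/\delta)/m$ contributes at most $p_j$ to the separation. By the Chernoff bound, with probability at least $1-\delta/2$, every other cell receives at least $mp_j/2$ samples. Such a cell contributes at most $p_j\Psi(B_j,\sigma_j^2)+O(\log(m/\delta)/m)$, where $B_j$ is its mean bid. Sum over $j$, and use concavity in $(B,\sqrt V)$ followed by \eqref{eq:cube}.
\end{proof}

\section{Conclusion}

We determined the revenue guaranteed by a bid predictor of given squared loss, and the optimal rates at which randomized and deterministic prices reach it. The constants in the sampling terms were not optimized, and we have not tested the algorithm on auction data. For learned predictors two questions remain: whether the factor $\log m$ is needed, and for which classes the procedure can be made computationally efficient.

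\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\beta=-V\partial_V\lambda/\lambda$. Concavity gives $\beta\ge0$, and we claim that $\beta\le3$. At fixed $B$ we have $\lambda=(1+t)/(2Bf)$ and $d\log V/dt=2f/((1+t)g)$. Since $f'=te^t$,
\[
\beta=\frac g{2f}\Big(\frac{(1+t)te^t}f-1\Big).
\]
We compare coefficients of $t^j/j!$ using \eqref{eq:series}. First, $t^2e^t\le(t+2)f$, because $j(j-1)\le j^2-2$ for $j\ge2$. Hence
\[
\beta\le\frac{(t^2+2t+2)\,g/2}{tf}.
\]
The numerator has coefficient $2$ for $j=3$, $10$ for $j=4$, and $j^2+j+2$ for $j\ge5$. The denominator has coefficient $j(j-2)$ for $j\ge3$. Every ratio is at most $3$, which proves the claim.

Under $(B,V)\mapsto(zB,z^2V)$, the derivative $\lambda$ is divided by $z$ and $\gamma$ is unchanged. Together with $\partial_V\gamma=\partial_B\lambda$, this gives
\[
B\,\partial_B\lambda=(2\beta-1)\lambda,\qquad B\,\partial_B\gamma=-2V\partial_B\lambda .
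\]
As $2\lambda V\le\Psi\le B$, at every point we have
\[
-\partial_B^2\Psi\le\frac5B,\qquad-\partial_V^2\Psi\le\frac{3\lambda}V,\qquad
\Big|\frac{\partial\log\lambda}{\partial\log B}\Big|\le5,\qquad
\Big|\frac{\partial\log\lambda}{\partial\log V}\Big|\le3 .
\]
Along the segment from $(B,V)$ to $(B',V')$, each coordinate changes by a factor of at most $5/4$, so $\partial_V\Psi$ is at most $(5/4)^8$ times its initial value $\lambda$. On this segment the negated Hessian $A$ therefore has $A_{11}\le25/B$ and $A_{22}\le3(5/4)^9\lambda/V\le25\lambda/V$. It is positive semidefinite, so $\frac12z^\top Az\le A_{11}z_1^2+A_{22}z_2^2$ for all $z\in\mathbb R^2$. Taylor's theorem completes the proof. \qed

\section{Additional Proofs}\label{app:additional}

The statistical tools behind Algorithm 1 are classical. Its first two steps use the split-sample truncated mean, as analyzed in \cite{LM}. Its last step relies on Lemma~\ref{lem:chain}, which we deduce from the martingale properties of the uniform empirical process \cite{SW}.

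\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Attach to each sample point $z_i$ an independent uniform $v_i\in[0,1]$. The events $\{\phi(z_i)>v_i\}$, $\phi\in\cF$, are nested and have probabilities $\E\phi$. On an enlarged probability space there are thus independent uniform variables $U_i$ such that these events almost surely equal $\{U_i\le\E\phi\}$. Let $F_n$ be the empirical distribution function of the $U_i$. Then $\wh\E\phi=\E[F_n(\E\phi)\mid z_1,\dots,z_n]$. For $q=\log(1/\delta)\ge2$, Jensen's inequality gives
\[
\Big\|\max_{\phi}\frac{|\wh\E\phi-\E\phi|}{\max(\sigma,\E\phi)}\Big\|_q\le\Big\|\sup_p\frac{|F_n(p)-p|}{\max(\sigma,p)}\Big\|_q .
\]
The process $(F_n(p)-p)/(1-p)$ is a martingale as $p$ increases to $\sigma$. The process $F_n(p)/p-1$ is a martingale as $p$ decreases to $\sigma$. By Doob's inequality and $\sigma\le1/2$, the right side is at most $6\|F_n(\sigma)-\sigma\|_q/\sigma$. Bernstein's inequality gives $\|F_n(\sigma)-\sigma\|_q=O(\sqrt{\sigma\ell}+\ell)=O(\sqrt{\sigma\ell})$. Finally, a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=\delta$.
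\end{proof}

\section{Lower Bounds}\label{app:lower}

We prove the five parts of Theorem~\ref{thm:lower}.

\paragraph{(a)} Let $\cX$ be a single point and $h=B$. Draw $b$ from the distribution $F_{R,M}$ with mean $B$ and variance $\min(V,v_B)$. At fixed $B$, both the variance and $M=Be^t/(1+t)$ increase with $t$, so $M\le1$. No price earns more than $R=B-\Psi^*(B,V)$.

\paragraph{(b)} Let $h(x)=b=x$ be uniform on $[0,1]$. The $k$ prices cut $[0,1]$ into at most $k+1$ intervals. An interval of length $y$ contributes at least $y^2/2$ to the separation, so the total is at least $1/(2k+2)$.

\paragraph{(c)} We use Le Cam's two-point method, as \cite{HMR} do for pricing. Let $F_0=F_{R,M}$ with $t=\log(M/R)\le\log2$. Let $B_0,V_0$ be its mean and variance, and take $c,\gamma,\lambda$ at $(B_0,V_0)$. Note that $c=M-B_0$. Let $\cX$ be a single point and $h=B_0$.

Put $\theta=\sqrt{L/(128t)}\le1/2$. We will use pairs $F_1,F_2$ with densities $1+\theta\phi_i$ relative to $F_0$, where $|\phi_i|\le1$ and $\E_0[\phi_i^2]\le2t$. For any such pair,
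\[
\mathrm{KL}(F_1\|F_2)\le\chi^2(F_1\|F_2)\le2\theta^2\,\E_0[(\phi_1-\phi_2)^2]\le16\theta^2t=L/8 .
\]
By the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsybakov}, the two error probabilities of any test based on $m$ samples sum to at least $\frac12e^{-m\,\mathrm{KL}}\ge\frac12\delta^{1/8}>2\delta$. Suppose every allowed output exceeds the benchmark by at least $\Delta$ under $F_1$ or under $F_2$. It follows that, under one of the two, the algorithm's output does so with probability greater than $\delta$.

Take $M=1/2$ and $t$ below a small absolute constant. Then
\[
M-R=\Theta(t),\qquad c=\Theta(t^2),\qquad V_0=\Theta(t^3),\qquad\lambda=\Theta(t^{-2}).
\]
Let $B_i$, $V_i$ and $S_i$ denote the mean bid, the squared loss of $h$ and the separation under $F_i$, and let $\Psi_i=\Psi(B_i,V_i)$. The numbers $B_i,V_i$ are within a factor $1\pm\theta$ of $B_0,V_0$. So $\Psi_i=\Theta(t)$, and $\Psi_i=\Psi^*(B_i,V_i)$ for small $t$.

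\emph{Lotteries.} Let $\phi_1=-\phi_2$ equal $1$ on $[R,M)$ and $1-e^t$ at $M$. It has mean zero and second moment $e^t-1\le2t$. Since $F_0$ is the average of $F_1$ and $F_2$, every lottery satisfies
\begin{equation}\label{eq:avg}
S_1(\pi)+S_2(\pi)=2S_0(\pi)\ge2\Psi_0 .
\end{equation}
The distribution $F_1$ is $(1+\theta)F_0$ minus mass $\theta$ at $M$, and $F_2$ is obtained by changing the sign of $\theta$. Hence
\begin{equation}\label{eq:moments}
B_{1,2}=B_0\mp\theta c,\qquad V_{1,2}=V_0\pm\theta(V_0-c^2).
\end{equation}
For small $t$ we have $c^2\le V_0/2$, and so $\big(\frac12(\sqrt{V_1}+\sqrt{V_2})\big)^2\le V_0(1-\theta^2/16)$. Concavity in $(B,\sqrt V)$, followed by \eqref{eq:tangent}, gives
\[
\tfrac12(\Psi_1+\Psi_2)\le\Psi\big(B_0,V_0(1-\theta^2/16)\big)\le\Psi_0-\lambda V_0\theta^2/16 .
\]
By \eqref{eq:avg} we may take $\Delta=\lambda V_0\theta^2/16=\Theta(L)$.

\emph{Single reserve functions.} Let $y=(M-R)/3$, $I_1=(R,R+y)$ and $I_2=(R+y,R+2y)$. Obtain $F_i$ by lowering the Lebesgue density of $F_0$ by $\theta$ on the left half of $I_i$ and raising it by $\theta$ on the right half. The density $R/b^2$ is at least $1$ there, and $F_0(I_i)\le t$, so the conditions on $\phi_i$ hold.

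Let $Q$ be the quadratic \eqref{eq:Q} for $(B_0,V_0)$. Then $\E_0[Q]=R$, and $Q'\ge2\lambda y$ on $I_i$. We have moved mass $\theta y/2$ upward by $y/2$, so by \eqref{eq:tangent}
\[
B_i-\Psi_i\ge\E_i[Q]\ge R+\theta\lambda y^3/2 .
\]
A single price lies outside $I_i$ for some $i$, and then it earns at most $R$ under $F_i$. We may therefore take $\Delta=\theta\lambda y^3/2=\Theta(\sqrt{tL})$.

\paragraph{(d)} Use the pair constructed for lotteries, now with $M=1$ and $t=\log2$. Along the line $\theta\mapsto(B_0-\theta c,\,V_0+\theta(V_0-c^2))$ of \eqref{eq:moments}, the quantity $B-\Psi^*$ is the maximum of the smooth functions $B-\Psi$ and $R_B$. They agree at $\theta=0$, where their derivatives are
\[
-\lambda(c^2+V_0)=-\frac{3/4-t}{2t-1}>-0.15\qquad\text{and}\qquad-\frac ct=-\frac{1-t}{2t}<-0.22 .
\]
So for small $\theta$, $\Psi^*(B_1,V_1)+\Psi^*(B_2,V_2)\le2\Psi_0-0.06\,\theta$. By \eqref{eq:avg} we may take $\Delta=0.03\,\theta=\Theta(\sqrt L)$.

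\paragraph{(e)} Let $\cX=\{0,1,\dots,d\}$, where each nonzero point has probability $1/(2m)$. Let $H$ consist of all functions into $\{\frac12,1\}$ with $h(0)=1$. Choose $h\in H$ uniformly and set $b=h(x)$. Each nonzero point is absent from the sample with probability at least $1/2$. Given the sample, the bid at an absent point has mean $3/4$, and no price earns more than $1/2$ on it in expectation. The expected separation is thus at least $d\cdot\frac1{2m}\cdot\frac12\cdot\frac14$. \qed

\section{Complexity Bounds}\label{app:complexity}

We use the following result of Maurer and Pontil \cite[Theorem 6]{MP}. Let $n\ge16$. Suppose a class of $[0,1]$-valued functions has, on any $2n$ points, a $1/n$-cover in the supremum norm of size at most $\mathcal N$. Put $\Lambda=\log(10\mathcal N/\delta)$. Then with probability at least $1-\delta$, every $\phi$ in the class satisfies
\begin{equation}\label{eq:MP}
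\E\phi-\wh\E\phi\le\sqrt{18\,\wh v(\phi)\Lambda/n}+15\Lambda/(n-1),
\end{equation}
where $\wh v$ is the unbiased sample variance.

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(i) By Sauer's lemma, the events $A$ induce $n^{O(d)}$ patterns on $2n$ points. Apply \eqref{eq:MP} to the functions $\ind_A$ and $1-\ind_A$, whose sample variance is at most $2\wh P(A)$. This gives $|P(A)-\wh P(A)|\le\wh P(A)/2+O(L_H)$.

(ii) Round all functions in $\cF$ down to multiples of $1/n$, which changes each risk by at most $4/n$. On $2n$ points a rounded function is determined by $O(n^2)$ threshold comparisons. By Sauer's lemma the rounded class has $n^{O(d)}$ restrictions to these points. Fix a member $\phi^*$ whose risk is within $1/n$ of the infimum over this class.

Let $\wh\phi$ be Audibert's star estimator \cite{Audibert}. It first minimizes the empirical squared loss over the class, and then over all segments joining that minimizer to a member of the class. By \cite[Lemma 1]{LRS},
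\[
\wh\E\big[(\wh\phi-y)^2-(\phi^*-y)^2\big]\le-W/18,\qquad\text{where } W=\wh\E\big[(\wh\phi-\phi^*)^2\big].
\]
Let $\phi$ range over all segments between two members of the class. The functions $(\phi-y)^2-(\phi^*-y)^2$ take values in $[-4,4]$, are bounded in absolute value by $4|\phi-\phi^*|$, and have covers of size $n^{O(d)}$. After rescaling, \eqref{eq:MP} bounds the risk of $\wh\phi$ minus that of $\phi^*$ by
\[
-W/18+O(\sqrt{WL_H}+L_H)\le O(L_H).\qedhere
\]
\end{proof}

\end{document}
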